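# Bounding the Probability of "Undefined" Output by Information About the Halting Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal monotone machine $M$ that has turned random input into the first $i-1$ bits of a binary sequence may never print another bit. Let $P_i(u)$ be the conditional probability of this. Solomonoff proved that for sequences from a computable source $\mu$, the expected sum of the $P_i(u)$ is at most $k_\mu\ln 2$, where $k_\mu$ is the length of the shortest program for $\mu$.

We prove

$$\underset{\mu}{E}\sum_{i=1}^{\infty}P_i(u)\le I(p)\ln 2+2\ln(I(p)+2)+c$$

Here $p$ is any program for $\mu$.

$I(p)$ is the information in $p$ about the halting problem: the number of bits that a halting oracle saves in describing $p$.

$c$ depends only on $M$.

For most strings of length $n$, $I$ is only $O(\log n)$. The bound is also attained, in the following sense. For every $\epsilon>0$ and every string $z$ of length $n\ge2$, some header of $O(\log n)$ bits turns $z$ into a program for a source whose expected sum is at least $(1-\epsilon)I(z)\ln 2-O(\log n)$. This holds for every universal $M$, with constants depending on $M$ and $\epsilon$.

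## Introduction:

Fix a universal monotone machine $M$ with binary output. Let $P(x)$ be the probability that, on fair random input, its output begins with $x$. The probability that its entire output is $x$ is

$$U(x)=P(x)-P(x0)-P(x1).$$

If $x$ consists of the first $i-1$ bits of a sequence, we put $P_i(u)=U(x)/P(x)$.

Let $\nu_p(x)$ be the probability that the output begins with $x$ when the input is $p$ followed by random bits. If $\nu_p$ is a probability measure $\mu$ on infinite sequences, we say that $p$ *describes the source* $\mu$. The shortest description has length $k_\mu$. We study

$$A(\mu)=\underset{\mu}{E}\sum_{i=1}^\infty P_i(u),\qquad L(\mu)=\underset{\mu}{E}\sum_{i=1}^\infty-\ln(1-P_i(u)).$$

Solomonoff's theorem (Sol08) is

$$A(\mu)\le L(\mu)\le k_\mu\ln 2. \tag{1}$$

This charges the source for every bit of its description. Section 1 shows that only the information about the halting problem need be charged. Sections 2 and 3 give the corresponding lower bounds for $L$ and for $A$. Section 4 discusses consequences and earlier work.

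We write $\log$ for the binary logarithm and $P(S)$ for $\sum_{x\in S}P(x)$. A string counts as a prefix and an extension of itself. The letter $c$ stands for constants that may change from line to line. They depend only on $M$, and in Section 3 also on $\epsilon$. The appendix states the standard facts we use: dominance, the coding theorem, and the approximations $P_s$ to $P$.

## Section 1: The Upper Bound

We will prove that for every description $p$ of a source $\mu$,

$$A(\mu)\le L(\mu)\le I(p)\ln 2+2\ln(I(p)+2)+c, \tag{2}$$

and that for every integer $j\ge1$,

$$\mu\Big\{\sum_{i=1}^\infty-\ln(1-P_i(u))>j\ln 2\Big\}\le c\,j^2\,2^{I(p)-j}. \tag{3}$$

Here $I(p)=\max\{0,\,K(p)-K^H(p)\}$.

$K$ is prefix complexity.

$K^H$ is prefix complexity with an oracle for the halting problem $H$.

To prove (3): Let $R(x)=\prod_{i=1}^{|x|}(1-P_i(u))^{-1}$ be the normalization factor of $x$. It does not decrease when $x$ is extended. The function

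$$P'(x)=P(x)R(x)$$

is a probability measure, since it equals 1 at the empty string and $P'(x0)+P'(x1)=P'(x)$.

Let $S_j$ consist of the strings that have $R(x)>2^j$ and have no proper prefix with this property. The left side of (3) is $\mu(S_j)$. Since $S_j$ is prefix-free,

$$P(S_j)\le 2^{-j}P'(S_j)\le 2^{-j}. \tag{4}$$

We now apply (4) to all programs at once, including those that describe no source. The mixture $\sum_p2^{-K(p)}\nu_p$ is an enumerable semimeasure, so by dominance it is at most $cP$. Hence

$$\sum_p2^{-K(p)}\nu_p(S_j)\le c\,2^{-j}. \tag{5}$$

Put

$$f(p)=2^{-K(p)}\sum_{j\ge1}\frac{2^j}{j^2}\,\nu_p(S_j).$$

By (5), $\sum_pf(p)$ is finite.

Moreover, $f$ can be approximated from below with the oracle $H$. The oracle computes $P$, and therefore $R$, to any precision, so it can list the strings with $R(x)>2^j$. Because $\nu_p$ is a semimeasure, $\nu_p(S_j)$ is the supremum of $\nu_p(F)$ over the finite prefix-free subsets $F$ of this list.

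The coding theorem relative to $H$ gives

$$f(p)\le c\,2^{-K^H(p)}. \tag{6}$$

Keeping only the $j$th term of $f(p)$ in (6), we obtain (3).

To prove (2): Write $I=I(p)$ and $j_0=\lceil I+2\log(I+2)\rceil$. A nonnegative random variable $X$ has mean at most $\sum_{j\ge0}\Pr(X>j)$. So (3) gives

$$\frac{L(\mu)}{\ln 2}\le j_0+c\,2^I\sum_{j\ge j_0}j^22^{-j}\le j_0+12c\,\frac{j_0^2}{(I+2)^2}.$$

The last term is bounded. Finally $A(\mu)\le L(\mu)$, because $t\le-\ln(1-t)$. This proves (2).

## Section 2: One Large Term

We will prove that for every string $z$ of length $n\ge2$ there is a header $q$, with $|q|\le c\log n$, such that $qz$ describes a deterministic source for which

$$-\ln(1-P_i(u))\ge I(z)\ln 2-c\log n\quad\text{for some } i. \tag{7}$$

Three devices are used here and again in Section 3.

*Guesses.* There is a total computable function $g(b,s)$ such that every $z$ of length $n\ge2$ has a string $b$ with

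$$|b|\le K^H(z)+c\log n,\qquad K(b\mid z)\le c\log n,\qquad g(b,s)=z\ \text{ for all large } s. \tag{8}$$

This is an oracle form of Muchnik's theorem (Mu02), and the appendix gives a proof. We call $g(b,s)$ the guess of $b$ at stage $s$.

*Codes.* We fix a computable prefix-free code for pairs $(b,j)$ of a string and a positive integer. The codeword $\sigma$ has length $|b|+O(\log(|b|+j+1))$.

*Mass.* Suppose an algorithm starts with mass at most 1 at the empty string, divides it into rational portions, and moves portions from strings to their extensions. Let $\nu(x)$ be the total mass that ever arrives at an extension of $x$. Then $\nu$ is an enumerable semimeasure, so $P\ge w\nu$ for some $w>0$.

To prove (7): For each codeword $\sigma$ of a pair $(b,k)$, we keep mass $2^{-|\sigma|}$ at a current string $y$, which is initially $\sigma$. At stage $s$ we apply the first of these rules whose condition holds, if there is one.

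- If $P_s(y0)+P_s(y1)>2^{1-k}$, choose a child of $y$ with $P_s>2^{-k}$ and *retire* it. Replace $y$ by the other child, and *charge* $2^{-k}$ to the string $g(b,s)$.
- If $g(b,s+1)\ne g(b,s)$, replace $y$ by $y0^s$.

A retired string extends the old $y$ and is incomparable with the new one. Thus the retired strings, taken over all $\sigma$, form a prefix-free set, and all the charges together are at most 1. The total $W(z)$ charged to $z$ can be approximated from below. By the coding theorem there is an integer $c_0$ with

$$W(z)<2^{c_0-K(z)}\quad\text{for all } z. \tag{9}$$

Given $z$, take $b$ from (8) and put $k=K(z)-c_0$. We may assume $k\ge1$, since otherwise (7) holds for a source that prints only zeros. By (9), the process for $(b,k)$ never charges $z$. In other words, its first rule never applies while the guess is $z$.

After the guess has settled on $z$, neither rule applies, so $y$ has a final value. For that value,

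$$P(y0)+P(y1)\le2^{1-k},\qquad P(y)\ge w2^{-|\sigma|}.$$

Since $|\sigma|\le K^H(z)+c\log n$, the sequence $y000\cdots$ satisfies (7) with $i=|y|+1$.

It remains to print this sequence without knowing when the guess has settled. We simulate the process. At the start of stage $s$ we extend the output to $y0^s$ if $g(b,s)=z$, and to $y$ otherwise, using the current $y$.

No printed bit is ever contradicted. After a stage with guess $z$, either $y$ and the guess are both unchanged, or $y$ has become $y0^s$. So the output is the required sequence. Besides $z$, the simulation needs $n$, $k$ and a program for $b$ given $z$. These fit in a header of $c\log n$ bits. This proves (7).

## Section 3: Many Small Terms

We will prove that for every $\epsilon>0$ there is a constant $c$ with the following property. For every $z$ of length $n\ge2$ there is a header $q$, with $|q|\le c\log n$, such that $qz$ describes a source $\mu$ with

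$$A(\mu)\ge(1-\epsilon)I(z)\ln 2-c\log n. \tag{10}$$

The large term of Section 2 contributes at most 1 to $A$, so we must now leave mass behind in many small portions. The difficulty is that $P$ may exceed our mass by an unknown factor, which would make those portions insignificant. Our construction uses each such excess to force the factor higher. The source is found at a place where the factor stops rising.

To prove (10): Fix a rational $\delta$ with $0<6\delta<\min(1,\epsilon)$, and put $\eta=\delta^2$.

A *load* assigns positive rational masses to a nonempty finite prefix-free set of strings, called its support. A load $\beta'$ *refines* $\beta$ if they have the same total and, for every $v$ in the support of $\beta$, the extensions of $v$ carry total $\beta'$-mass $\beta(v)$.

**Tasks.** We carry out one run for each integer $t\ge1$. Run $t$ uses the numbers

$$D_r=2^{-t}(1+\eta/2)^r,\qquad r=0,1,2,\dots$$

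A *task of rank $r$* is handed a rational mass $a>0$ lying at a string $x$. At each stage $s$ it first tests whether

$$P_s(x)\ge D_ra.$$

If so, it *finishes*. It cancels all tasks working under it, brings all of the mass $a$ to strings of a common length by appending zeros, and returns the resulting load. A task of rank 0 does nothing else.

Run $t$ starts with one task, which has mass $2^{-t}$ at the empty string. Its rank is the least $r$ with $D_r2^{-t}>1$. This task can never finish.

A task of rank $r\ge1$ works as follows, where $D=D_{r-1}$. It keeps its mass in a pool at $x$. It opens one *lane* per stage, with one lane for each codeword $\sigma$ of a pair $(b,J)$. The lane receives from the pool the mass

$$m=\tfrac14\eta a\,2^{-|\sigma|},$$

placed at $x\sigma$. The lanes work in parallel, each in a succession of *rounds*. A round starts with a load $\beta$ of total $m$, and has a building phase and a watching phase.

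**Building.** Move the mass at each $v$ in the support of $\beta$ to $v0$, and call the result $\beta_0$. Write $B_l$ for the support of $\beta_l$. For $l=0,\dots,J-1$ in turn:

1. Hand the mass at each string of $B_l$ to a new task of rank $r-1$. Wait until all these tasks finish, and let $\gamma_l$ be the union of the loads they return.
2. At each $y$ in the support of $\gamma_l$, leave $\delta\gamma_l(y)$ as a *reserve* and move the rest to $y0$. The moved mass is $\beta_{l+1}$.

The total of $\beta_l$ is $m_l=(1-\delta)^lm$. If the building is completed, the finishing condition of the tasks in step 1 gives

$$P(B_l)\ge Dm_l\qquad(0\le l<J). \tag{11}$$

Let $T$ be the set of strings that extend a member of $B_0$ and are prefixes of a member of $B_J$. Let $O$ be the set of strings outside $T$ whose parent is in $T\setminus B_J$. Then $O\cup B_J$ is prefix-free, and $y1\in O$ whenever $y$ holds a reserve.

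For $v\in T$, let $\rho(v)$ be this round's mass on extensions of $v$ when building ends. Put

$$\hat\beta=\frac m{m_J}\,\beta_J,\qquad\tau=\eta Dm_J.$$

The load $\hat\beta$ refines $\beta$. We can produce it by dividing each reserve among the members of $B_J$ that extend its position, in proportion to $\beta_J$.

**Watching.** At stage $s$, call $v\in T$ *heavy* if $P_s(v)>(1+\eta)D\rho(v)$. Let $V$ be the set of heavy strings with no heavy proper prefix. Apply the first of these rules whose condition holds.

(a) If $P_s(O)>\tau$, retire the members of $O$ and move the mass to $\hat\beta$.

(b) If $P_s(V)>\tau$, retire the members of $V$ and abandon the mass on their extensions. Move each remaining reserve from its position $y$ to $y1$. Leave the remaining mass on $B_J$ in place. For each $v$ in the support of $\beta$, replace the mass just abandoned on extensions of $v0$ by an equal amount from the pool, placed at $v1$.

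(c) If $g(b,s+1)\ne g(b,s)$, move the mass to $\hat\beta$ and then append $s$ zeros to each string of its support.

If no condition holds, the lane goes on watching. Otherwise the round ends, and the resulting load starts a new round at the next stage. In cases (a) and (b) we charge $\tau$ to $g(b,s)$. Abandoned mass leaves the lane, but it still belongs to the task and is returned if the task finishes.

**The construction is possible.** In all three cases the new load refines $\beta$, and its support is incomparable with the strings just retired. Every string retired later by this lane extends a member of the new support. Different lanes work on extensions of incomparable strings $x\sigma$. Therefore the strings retired by the lanes of one task form a prefix-free set of extensions of $x$.

We must check that the pool is never overdrawn. Opening the lanes uses at most $\eta a/4$. The mass abandoned at a heavy string $v$ is less than $P_s(v)/((1+\eta)D)$. A task that acts at stage $s$ has $P_s(x)<(1+\eta/2)Da$. Since $P_s$ is a semimeasure and does not decrease with $s$, all replacements up to and including that stage total at most

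$$\frac{P_s(x)}{(1+\eta)D}<\frac{1+\eta/2}{1+\eta}\,a\le\Big(1-\frac\eta4\Big)a.$$

So the pool suffices. All the runs together form one algorithm moving a total mass of 1, and its semimeasure $\nu$ satisfies $P\ge w\nu$ for some $w>0$.

**Choosing a task and a lane.** Fix $t$ with $2^{-t}<w$. Among the tasks of run $t$ that never finish and are never cancelled, choose one of least rank. There is such a task, since the initial task qualifies.

Its rank is not 0, because a task of rank 0 has $P(x)\ge wa>D_0a$ and so finishes unless cancelled. The tasks that it starts are never cancelled and have smaller rank, so they all finish. Thus every building phase in every one of its lanes is completed.

From now on we consider only this task. It does not depend on $z$, so its identity and its values of $x$, $a$ and $D$ are constants.

Each charge made by its lanes is less than the $P$-value of the set then retired. These charges therefore total at most 1, and (9) holds for them with a new constant $c_0$.

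Given $z$, take $b$ from (8) and put

$$J=\left\lfloor\frac{I(z)-c_1\log n}{-\log(1-\delta)}\right\rfloor, \tag{12}$$

with a constant $c_1>0$ to be chosen. If $J<1$, the right side of (10) is negative for a suitable $c$, and a source that prints zeros will do.

Otherwise consider the lane of $(b,J)$. Since $J=O(n)$, its codeword has $|\sigma|\le K^H(z)+c\log n$. Hence

$$\tau=\tfrac14\eta^2Da\,2^{-|\sigma|}(1-\delta)^J\ge2^{-K(z)+(c_1-c)\log n},$$

with $c$ independent of $c_1$. Choose $c_1$ so large that $\tau\ge2^{c_0-K(z)}$. By (9), this lane never applies (a) or (b) while its guess is $z$.

Once the guess has settled on $z$, no rule applies. So the lane has a last round, and watches in that round forever. All notation now refers to the last round. Since $T$ is finite, the heavy strings are eventually exactly those with $P(v)>(1+\eta)D\rho(v)$. With this meaning of "heavy",

$$P(O)\le\tau,\qquad P(V)\le\tau. \tag{13}$$

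**The source.** Let $\mu$ draw a string with probabilities $\beta_J/m_J$ and follow it by infinitely many zeros. We show that $\mu$ can be generated without recognizing the last round.

Define a load $\pi_s$ at the start of each stage $s$ after the lane opens. If the lane is watching and $g(b,s)=z$, let $\pi_s$ be the current $\hat\beta$ with $s$ zeros appended. Otherwise let $\pi_s$ be the load $\beta$ with which the current round began.

Then $\pi_{s+1}$ refines $\pi_s$. In the second case this holds because $\hat\beta$ and the starting loads of all later rounds refine $\beta$. In the first case (a) and (b) cannot apply. Either watching continues with guess $z$, or (c) makes $\pi_s$ itself the starting load of the next round.

A machine can therefore draw a string from $\pi_s/m$, extend it at random to a string distributed as $\pi_{s+1}/m$, and continue in this way, printing as it goes. Each draw has finitely many rational probabilities, so it can be made with fair bits and ends with probability 1. The output has distribution $\mu$.

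Besides $z$, the machine needs $n$, $J$, a program for $b$ given $z$, and constants. So $\mu$ has a description $qz$ with $|q|\le c\log n$.

**The sum.** For $0\le l<J$, let $T_l$ consist of the strings that extend a member of $B_l$ and are proper prefixes of a member of $B_{l+1}$. These sets are disjoint. For $v\in T_l$, $\rho(v)$ is the $\gamma_l$-mass on extensions of $v$, and the fraction $(1-\delta)^{J-l}$ of that mass reaches $B_J$. So

$$\mu(v)=\rho(v)/m_l\qquad(v\in T_l). \tag{14}$$

A child of a member of $T_l$ lies in $T_l$, in $B_{l+1}$ or in $O$. Summing the definition of $U$ over $T_l$ therefore gives

$$\sum_{v\in T_l}U(v)\ge P(B_l)-P(B_{l+1})-P(O). \tag{15}$$

Every heavy string extends a member of $V$. By (13), the heavy members of $B_{l+1}$ have total $P$-value at most $\tau$, so

$$P(B_{l+1})\le(1+\eta)Dm_{l+1}+\tau.$$

For the same reason, the sum of $U$ over all heavy strings is at most $\tau$. Combining these facts with (11), (13), (15) and $\tau\le\eta Dm_l$, we get

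$$\sum_{\substack{v\in T_l\\ v\text{ not heavy}}}U(v)\ge Dm_l\big(1-(1+\eta)(1-\delta)-3\eta\big)\ge Dm_l(\delta-4\eta).$$

If $v\in T_l$ is not heavy, (14) gives $\mu(v)/P(v)\ge1/((1+\eta)Dm_l)$. Hence

$$A(\mu)=\sum_v\mu(v)\frac{U(v)}{P(v)}\ge J\,\frac{\delta-4\eta}{1+\eta}\ge J\delta(1-5\delta). \tag{16}$$

Substituting (12) into (16), and using $-\ln(1-\delta)\le\delta/(1-\delta)$, we obtain

$$A(\mu)\ge(1-6\delta)I(z)\ln 2-c\log n.$$

This proves (10).

## Section 4: Consequences, and Relation to Earlier Work

*The bounds match.* A header of $O(\log n)$ bits changes $K(z)$ and $K^H(z)$ by $O(\log n)$. So by (2), every source described by $z$ with such a header has

$$A(\mu)\le L(\mu)\le I(z)\ln 2+O(\log n).$$

By (7), one of these sources attains the bound for $L$ to within $O(\log n)$. By (10), one attains it for $A$ with a further factor $1-\epsilon$. These are statements about the worst source obtainable from each $z$. They do not say that every source attains (2), and our proof gives no way to compute the constant in (10) from $\epsilon$.

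*Typical sources.* A string of length $n$ has $K(z)\le n+2\log n+c$, and $\sum_z2^{-K^H(z)}\le1$. So the average of $2^{I(z)}$ over these strings is $O(n^2)$, and all but a fraction $O(1/n)$ of them have $I(z)\le3\log n$.

Consider, for example, the coins whose bias is an $n$-bit binary fraction. By counting, all but a fraction $O(1/n)$ of them have $k_\mu\ge n-\log n$. For most of these coins, (1) gives a bound linear in $n$, while (2) gives $O(\log n)$.

*The worst case.* When $I(p)$ is close to $k_\mu$, (1) can be smaller than (2) by a logarithmic term, and one should use the smaller bound. Such sources exist. The first string $z$ of length $n$ with $K(z)\ge n$ can be computed from $n$ and $H$, so $I(z)\ge n-O(\log n)$. Applying (7) and (10) to it, and using (1), we find that for every universal $M$,

$$\max_{k_\mu\le k}L(\mu)=k\ln 2-O(\log k),\qquad\lim_{k\to\infty}\frac1k\max_{k_\mu\le k}A(\mu)=\ln 2. \tag{17}$$

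So no bound in terms of $k_\mu$ alone can improve the leading term of (1).

*Short sequences.* If the sum is large at an early position, we can say more. From a description $p$ of $\mu$, a length $N$, and a suitable integer $a\le cN^2$, one can compute a number $s_0$ such that

$$\underset{\mu}{E}\sum_{i=1}^N-\ln(1-P_i(u))\le K(s)\ln 2+c\quad\text{for every } s\ge s_0. \tag{18}$$

To prove (18): Write $x_i$ for the first $i$ bits of the sequence. Let $G=E_\mu\sum_{i=1}^N\ln P(x_i)$, and define $G_s$ in the same way from $P_s$. Dominance over the uniform measure gives $-cN^2\le G\le0$. Take the integer $a$ with $-a<G\le1-a$. Since $\mu$ is computable from $p$, we can search for an $s_0$ with $G_{s_0}>-a$ and with $P_{s_0}$ positive on all strings of length $N$.

Let $P_s'$ be the normalization of $P_s$, with both bits given probability $1/2$ wherever a denominator vanishes. Dominance over $\sum_s2^{-K(s)}P_s'$ gives $P_s'\le c2^{K(s)}P$. Comparing the two normalizations factor by factor, we have for $s\ge s_0$

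$$P'(x_N)\le P_s'(x_N)\prod_{i=1}^N\frac{P(x_i)}{P_s(x_i)}.$$

Hence $E_\mu\ln R(x_N)\le K(s)\ln 2+c+G-G_s$. Since $G-G_s\le1$, this proves (18).

The running time of a halting prefix program has complexity at most the program's length plus a constant. So if the left side of (18) is $j\ln 2$, every halting prefix program shorter than $j-c$ stops within $s_0$ steps. Thus $p$, with $O(\log N)$ further bits, decides the halting problem for all prefix programs shorter than $j-c$.

*Earlier work.* The closest result is (1), and the use of the normalized measure $P'$ comes from its proof in (Sol08). Martin, Everitt and Hutter (MEH16) prove almost sure convergence of the undefined probability to zero for agents in computable environments. Exponential and high-probability bounds on prediction error appear in (HM07) and (LHS13). Like (1), they depend on the full prior weight of the source.

On the lower side, Solovay showed that $P(x)/(P(x0)+P(x1))$ is unbounded (LV97, p. 301). Our (2) and (7) determine, to logarithmic precision, how large its logarithm can be along a sequence computed from given information. Wood, Sunehag and Hutter (WSH11) prove $U(x)/P(x)\ge c2^{-K(|x|)}$, which contributes only a constant to $A$. Andreev and Kumok (AK14) show that the related sum of $2^{-K(x)}/P(x)$ diverges along some sequence.

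Several of our methods are borrowed. The averaging in Section 1 follows the pattern of Levin's conservation inequalities (Le84), and information about the halting problem serves as an error term in work such as (Ep13). Moving to the less probable child is the classical diagonal argument against a predictor. Moving mass on a tree in response to approximations of $P$ is used in (Ga83), (HM07) and (AK14). The ranks of Section 3 adapt the density increment method of combinatorics. The deduction following (18) is the usual busy beaver argument.

## Appendix: Monotone Machines and Programs That Converge in the Limit

A monotone machine reads its input and writes its output from left to right, and cannot erase output. We call $M$ universal if for each monotone machine $M_1$ there is a string $q$ with $M(qy)=M_1(y)$ for all $y$. Each header in Sections 2 and 3 is such a $q$, followed by self-delimiting codes for the data listed there.

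A semimeasure is a nonnegative function $\nu$ on strings that is at most 1 at the empty string and has $\nu(x)\ge\nu(x0)+\nu(x1)$. It is enumerable if it can be computably approximated from below. We use the following standard facts (LV97, Chapter 4; WSH11).

*Dominance.* For each enumerable semimeasure $\nu$ there is a $w>0$ with $P\ge w\nu$. In particular, $P$ is everywhere positive.

*The coding theorem.* If $f\ge0$ can be computably approximated from below and $\sum_zf(z)<\infty$, then $f(z)=O(2^{-K(z)})$. If the approximation uses the oracle $H$, the same holds with $K^H$.

*Approximation.* Let $P_s(x)$ be the probability that $M$ prints an extension of $x$ within $s$ steps. The $P_s$ are rational semimeasures, computable from $s$, and they increase to $P$. Consequently $H$ computes $P$ to any precision.

To prove (8): We follow the on-line matching proof of Muchnik's theorem by Musatov, Romashchenko and Shen (MRS11), with $H$ as the condition.

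Put $h=K^H(z)$, so that $h=O(n)$. Give each $n$-bit string $d=n+h+3$ independent random neighbours among the strings of length $h+1$. Consider the event that, for some $1\le j\le2^h$, some $j$ strings have all their neighbours in a set of size $j$. Its probability is at most

$$\sum_{j\ge1}2^{nj}\,2^{(h+1)j}\,2^{-dj}=\sum_{j\ge1}4^{-j}<1.$$

So exhaustive search, given $n$ and $h$, finds a graph in which any $j\le2^h$ strings of length $n$ have at least $j$ neighbours.

Using $H$, list the $n$-bit strings with $K^H\le h$. There are at most $2^h$ of them. Take $h+1$ copies of the set of strings of length $h+1$. Assign each listed string its first unused neighbour in the first copy where it has one.

If a copy turns away $j$ strings, then all their neighbours in that copy are used, so it has accepted at least $j$ strings. Each copy thus passes on at most half of the strings that reach it, and every listed string is assigned.

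Let $b$ encode $n$, $h$, the number of the copy used for $z$, and the neighbour assigned to $z$. Then $|b|\le h+O(\log n)$. Given $z$, that neighbour is specified by its place among $d$ neighbours, so $K(b\mid z)=O(\log n)$.

A fixed algorithm with oracle $H$ recovers $z$ from $b$ by repeating the assignment. Run it for $s$ steps, with $H$ replaced by the part enumerated in $s$ steps. Let $g(b,s)$ be its output, or the empty string if there is none. The true computation asks finitely many questions, so $g(b,s)=z$ for all large $s$. This proves (8).
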